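# The Treewidth Needed to Generalize Clauses via Subsumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Learning Operators under Subsumption (LOS) of Gutiérrez-Naranjo, Alonso-Jiménez and Borrego-Díaz lead from a clause $D$ to every clause $C$ that subsumes it. We ask how complex the clauses met on the way must be. Let $C$ and $D$ be function-free, of treewidth at most $k$ and $\ell$, where $k,\ell\ge1$. We prove that the treewidth needed by a chain of LOS is, in the worst case, exactly $k+\ell-1$ if $k\le3$ and exactly $k+\ell$ if $k\ge4$. One further operator brings this down to $k+\ell-1$ for every $k$. No system of operators that splits each variable into boundedly many variables per step does better. With function symbols, the value for LOS is $k+\ell$ or $k+\ell+1$. We also consider function-free clauses whose graphs lie in a proper minor-closed class. Chains between them, with bounded splitting, can be kept inside some proper minor-closed class if and only if the original class has bounded treewidth.

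## 1 Introduction

A bottom-up learner of clauses starts from a hypothesis that is too specific and generalizes it in small steps, testing each new hypothesis against the examples. Two things are asked of such a learner. Its operators should be *complete* for Plotkin's subsumption order [16], so that no target is out of reach. Its hypotheses should also stay in a language where the tests are affordable, since subsumption is NP-complete [11].

Each requirement has a good answer when taken alone. Gutiérrez-Naranjo, Alonso-Jiménez and Borrego-Díaz [12] proved that $C$ subsumes $D$ exactly when a chain of their Learning Operators under Subsumption (LOS) leads from $D$ to $C$, and they bounded the length of the chain. On the other side, subsumption is decidable in polynomial time when the subsuming clause has bounded treewidth [6, 13].

This paper asks whether the two answers can be had together. Suppose that the target $C$ has treewidth at most $k$ and the starting clause $D$ has treewidth at most $\ell$, with $k,\ell\ge1$. How much treewidth must be allowed in between? For treewidth two, work on the calculus of relations [9, 10] shows that local steps cannot always stay inside the class. To our knowledge, the amount of extra room required has not been determined.

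We show that the two treewidths add. For function-free clauses, the worst case for LOS is exactly

$$\lambda(k,\ell)=\begin{cases}k+\ell-1&\text{if }k\le 3,\\ k+\ell&\text{if }k\ge 4.\end{cases}$$

At most one unit of this cost is due to the choice of operators. An operator that copies a subclause attains $k+\ell-1$ for all $k$. This is optimal among all operators that split each variable into boundedly many variables, even if they split all variables at once. It follows that $2k-1$ is the exact treewidth at which subsumption between function-free clauses of treewidth $k$ can be derived from finitely many rule schemes, in a language with finitely many constants. For clauses with function symbols we determine the value for LOS to within one unit.

In the second part of the paper we replace treewidth by an arbitrary proper minor-closed restriction on function-free clauses. Generalizing one planar clause to another can force arbitrarily large clique minors, whatever bounded-splitting operators are used. Thus the bounded-treewidth languages are the only ones of this kind whose chains can be confined. Assuming P ≠ NP, they are also exactly the ones with tractable subsumption. Finally, we transfer the bounds for LOS to programs.

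All our lower bounds for function-free clauses use just two binary predicates and one unary predicate.

## 2 Preliminaries

A *clause* is a finite set of literals. It is *function-free* if all its terms are variables or constants. We write $C\succeq D$, and say that $C$ *subsumes* $D$, if $C\theta\subseteq D$ for some substitution $\theta$. The graph $\Gamma(C)$ has vertex set $Var(C)$, and two distinct variables are adjacent if they occur in a common literal. The *width* of $C$ is the treewidth of $\Gamma(C)$.

Recall that a *tree decomposition* of a graph assigns a set of vertices, called a *bag*, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. Its width is the largest size of a bag minus one. The *treewidth* is the least width of a decomposition.

We write $J+K_A$ for the graph $J$ with all edges added inside the set $A$. A *clique-sum* glues two graphs along a common clique, possibly empty. We use the following standard facts [3, 8].

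- **(T1)** Treewidth does not grow when we take a subgraph. A clique-sum of graphs of treewidth at most $w$ has treewidth at most $w$. A clique-sum of graphs with no $K_t$ minor has no $K_t$ minor.
- **(T2)** If $A\neq\emptyset$, the treewidth of $J+K_A$ exceeds that of $J$ by at most $|A|-1$. (Add all but one vertex of $A$ to every bag.)
- **(T3)** If the bags of a decomposition have size at most $s$, two vertices that share no bag are separated by at most $s$ other vertices. If every two vertices of a set share a bag, the whole set lies in a bag.
- **(T4)** In a rooted decomposition, let $top(S)$ be the highest bag containing $S$, where $S\ne\emptyset$ lies in some bag. Then $top(S)=top(b)$ for some $b\in S$.

An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. The *boundary* $\partial y$ is the set of proper ancestors of $y$ that have a neighbour in the subtree of $y$. The sets $\{y\}\cup\partial y$ are the bags of a tree decomposition. A set is *upward closed* if it contains the ancestors of its members.

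- **(T5)** A graph of treewidth at most $w$ has an elimination forest with $|\partial y|\le w$ for all $y$. Given a non-empty clique, we may take this forest to be a tree in which the clique is upward closed.

To see (T5), root a decomposition at a new bag equal to the clique and order the vertices by their top bags.

## 3 The Operators

We first recall the operators of [12].

**Definition 1.** *A LOS is specified by a term $t$, a variable $x$ and a choice of positions. It replaces each literal of a clause by finitely many copies, possibly none, and in each copy it writes $x$ in place of some occurrences of $t$. A literal that contains $x$ receives no copies.*

**Lemma 1.** *$C$ is obtained from $D$ by one LOS if and only if $C\{x/t\}\subseteq D$ for some $x$ and $t$ with $x\notin Var(t)$.*

*Proof.* Suppose that a LOS gives $C$. If it replaces no occurrence, then $C\subseteq D$, and a binding of a fresh variable will do. Otherwise $t$ occurs in a literal without $x$, so $x\notin Var(t)$, and $\{x/t\}$ sends each copy back to its original. Conversely, if $C\{x/t\}\subseteq D$, give each $L\in D$ the copies $L'\in C$ with $L'\{x/t\}=L$. □

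Thus each of the following undoes one LOS: identifying two variables, renaming one variable, replacing a variable by a constant, and adding literals. Our lower bounds apply to a much larger class of steps.

**Definition 2.** *A step from $D$ to $C$ is* $r$-fold *if $C\theta\subseteq D$ for a substitution $\theta$ that sends at most $r$ variables of $C$ to any one variable. A* chain *from $D$ to $C$ is a sequence $D=E_0,E_1,\dots,E_n=C$ of steps of a given kind. Its* width *is the largest width of the $E_i$.*

Every LOS is a 2-fold step. An $r$-fold step may split any number of variables simultaneously and delete any number of literals.

We need one new operator, and we introduce it with an example. Let $X=\{e(x,y),e(y,z),e(z,x)\}$. Keep the literal $e(x,y)$ and make two copies of $X$, one that retains only $x$ and one that retains only $y$:

$$\{e(x,y)\}\cup\{e(x,y_1),e(y_1,z_1),e(z_1,x)\}\cup\{e(x_2,y),e(y,z_2),e(z_2,x_2)\}.$$

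This clause subsumes $X$. It is an edge with a triangle hanging from each end, and the two triangles can now be generalized independently.

**Definition 3.** *Let $E=R\cup X$, where $R$ and $X$ may overlap. Let $B$ be a set of at most $k+1$ variables that contains $Var(R)\cap Var(X)$, and let $\mathcal A$ be a family of subsets of $B$. A* copy step of order $k$ *replaces $E$ by*
$$R\cup\bigcup_{A\in\mathcal A}X^A,$$
*where $X^A$ is $X$ with all variables outside $A$ renamed to fresh variables, different for different $A$.*

Sending each fresh variable to its original shows that a copy step of order $k$ is a $2^{k+1}$-fold step.

## 4 Chains of Small Width

We begin with a bound that holds for arbitrary clauses. The idea is to apply the bindings of a substitution in an order dictated by $D$. The length obtained agrees with the bound $2|Var(C)|$ of [12, Theorem 3].

**Theorem 1.** *Let $C\succeq D$, where $C$ has width at most $k$ and $D$ has width at most $\ell$. Then there is a chain of LOS from $D$ to $C$ of width at most $k+\ell+1$ and length at most $\max\{1,2|Var(C)|\}$.*

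*Proof.* If $C$ is ground, one LOS suffices. Otherwise we build the chain backwards. With at most $|Var(C)|$ renamings, make the variables of $C$ distinct from those of $D$, and let $C\theta\subseteq D$. Take an elimination forest of $\Gamma(D)$ with boundaries of size at most $\ell$. Order $Var(D)$ linearly, with ancestors first.

If $x\theta$ is not ground, its variables form a clique of $\Gamma(D)$, so they lie on one branch. Let $d(x)$ be the deepest of them. Apply the bindings $\{x/x\theta\}$ one at a time: first the ground ones, and then the others in non-decreasing order of $d(x)$. By Lemma 1 this gives a chain of the stated length.

The ground bindings only delete vertices. Consider a later stage. Let $Y$ be a component of the subgraph of $\Gamma(C)$ induced by the variables not yet replaced. Adjacent variables of $Y$ have comparable values of $d$ in the forest. Hence all values of $d$ on $Y$ lie in the subtree of a shallowest one, say $y$.

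Suppose that a variable $u$ of $D$ is adjacent to some $x\in Y$ in the current clause. Then $u$ occurs in $x'\theta$ for a replaced variable $x'$ that shares a literal with $x$. So $u$ is equal or adjacent to $d(x)$ in $\Gamma(D)$. Also $u\le d(x')\le y$ in the linear order, so $u$ is not a proper descendant of $y$. Therefore $u\in\{y\}\cup\partial y$.

The current graph is thus a subgraph of a clique-sum of pieces of two kinds:

- $\Gamma(D)$ with every bag made a clique;
- for each $Y$, the subgraph of $\Gamma(C)$ on $Y$, joined to a clique of at most $\ell+1$ vertices.

Each piece has treewidth at most $k+\ell+1$. □

For function-free clauses it is better to let $C$ dictate the order. We build $C$ one variable at a time, keeping a copy of $D$ attached wherever the construction may continue.

**Theorem 2.** *Let $C\succeq D$ be function-free, of widths at most $k$ and $\ell$, where $k,\ell\ge1$. Then there is a chain of LOS and copy steps of order $k$ from $D$ to $C$ of width at most $k+\ell-1$.*

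*Proof.* Fix $\theta$ with $C\theta\subseteq D$, and a decomposition of $\Gamma(C)$ of width at most $k$. While some variable has a constant as its image, replace it by that constant. While two variables of one bag have the same image, identify them. Each move undoes a LOS and leaves a decomposition of width at most $k$. So we may assume that $\theta$ maps variables to variables and is injective on every bag.

Let $G^+$ be $\Gamma(C)$ with every bag made a clique, and let $H=\Gamma(D)$. Root the decomposition and list the variables as $v_1,\dots,v_n$, in order of the depth of their top bags. The earlier neighbours of each $v_i$ in $G^+$ form a clique of size at most $k$.

For a clique $A$ of $G^+$, let $D[A]$ be a copy of $D$ in which $a\theta$ is renamed to $a$ for each $a\in A$. All its other variables are fresh and private to the copy. This is well defined because $\theta$ is injective on $A$. Let $C_i$ consist of the literals of $C$ whose variables are among $v_1,\dots,v_i$, and put

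$$E_i=C_i\cup\bigcup\bigl\{D[A] : A\subseteq\{v_1,\dots,v_i\}\text{ a clique of }G^+,\ |A|\le k\bigr\}.$$

The graph of $E_i$ is a subgraph of a clique-sum of $G^+$ and graphs $H+K_{A\theta}$ with $|A|\le k$. By (T1) and (T2), this clique-sum has treewidth at most $k+\ell-1$.

The clause $E_0=D[\emptyset]$ is a variant of $D$. We pass from $E_n$ to $C$ by removing the copies, using copy steps with $\mathcal A=\emptyset$. It remains to pass from $E_{i-1}$ to $E_i$.

Let $v=v_i$, let $A$ be its set of earlier neighbours, and let $B=A\cup\{v\}$. In $D[A]$, rename to $v$ the private variable that corresponds to $v\theta$. This turns $D[A]$ into $D[B]$, which contains $C_i\setminus C_{i-1}$. Now take $X=D[B]$, and let $R$ be the union of $C_i$ and the other copies. Let $\mathcal A$ consist of $A$ and all $A'\subseteq B$ with $v\in A'$ and $|A'|\le k$. This copy step gives $E_i$. □

To obtain a chain of LOS alone, we must merge copies one variable at a time. For $W\subseteq V(J)$, let $J\cup_WJ$ denote two copies of the graph $J$ with the corresponding vertices over $W$ identified.

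**Lemma 2.** *If $W$ is upward closed in an elimination forest of $J$ with boundaries of size at most $w$, then $J\cup_WJ$ has treewidth at most $w$.*

*Proof.* Duplicate each maximal subtree outside $W$. The result is an elimination forest of $J\cup_WJ$, and the boundaries keep their sizes. □

**Theorem 3.** *Let $C\succeq D$ be function-free, of widths at most $k$ and $\ell$, where $k,\ell\ge1$. Then there is a chain of LOS from $D$ to $C$ of width at most $\lambda(k,\ell)$ and length at most $\max\{1,2|Var(C)|\}$.*

*Proof.* We keep the notation of the previous proof. One LOS leads from $E_n$ to $C$. So it suffices to go back from $E_i$ to $E_{i-1}$ by identifying two variables at a time. When a private variable is identified with a variable of $B$, the latter name is kept. We use two procedures.

- *Extension* turns $D[A']$ into $D[A'\cup\{b\}]$, for $b\in B\setminus A'$, by a single identification.
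- *Zipping* merges two copies attached to the same set $A'$. Choose an elimination forest of $H+K_{A'\theta}$ as in (T5), with $A'\theta$ upward closed, and identify corresponding variables from the top down.

Suppose that the attachment sets in use have size at most $q$. By Lemma 2, (T1) and (T2), both procedures stay within width $\max\{k,q\}+\ell-1$.

Call *new* the literals of $C_i\setminus C_{i-1}$ and the copies $D[A']$ with $v\in A'$. There is at least one new copy. The new part meets $E_{i-1}$ only in $A$. Our aim is to turn it into a single copy $D[B]$, which absorbs the new literals. Then $v$ occurs nowhere else, so this copy is a second copy $D[A]$. Zipping it with the old one gives $E_{i-1}$ within width $k+\ell-1$.

We can always extend all new copies to $B$ and zip them. This has width at most $k+\ell$, and at most $k+\ell-1$ if $|B|\le k$.

The remaining case is $k\le3$ and $A=\{a_1,\dots,a_k\}$. By (T1), it is enough to keep the graph of the new part, with a clique added on $A$, within treewidth $k+\ell-1$. Using attachment sets of size at most $k$, first reduce the new copies to one copy $D_j=D[B\setminus\{a_j\}]$ for each $j$. If $k=1$, a single extension now produces $D[B]$.

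Let $k\in\{2,3\}$. Every edge due to a new literal lies inside $A$ or in some $D_j$, so these literals can be ignored. Fix an elimination tree of $H$ with root $v\theta$ and boundaries of size at most $\ell$. To *merge from $v$* two copies is to identify their corresponding variables from the top of this tree down, skipping those that are already equal.

If $k=3$, we first merge $D_1$ and $D_2$ from $v$. We claim that their graph, with cliques added on $A$ and on $\{a_1,a_2,v\}$, always has treewidth at most $\ell+2$. This suffices, because $D_3$ is attached along the second clique.

At the stage given by an upward closed set $W\ni v\theta$, the graph of the two copies is $H\cup_WH$ with the vertices over $a_3\theta$ identified. Start from the decomposition given by Lemma 2. If $a_3\theta\in W$, add $a_1$ and $a_2$ to every bag. Otherwise let $y$ be the root of the duplicated subtree that contains $a_3\theta$, and make these changes:

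- add $a_2,a_3$ to the bags of the copy of this subtree in $D_1$;
- add $a_1,a_3$ to the bags of its copy in $D_2$;
- add $a_1,a_2$ to all other bags;
- insert the bag $\partial y\cup A$ between the parent of $y$ and the two copies of $y$.

In both cases we obtain a tree decomposition that covers the two added cliques and has bags of size at most $\ell+3$. This proves the claim.

Two copies are now left. One is $D_k$, and the other is $D_1$ if $k=2$ or $D[B]$ if $k=3$. Merge them from $v$. At every stage, deleting $a_1,\dots,a_{k-1}$ removes the edges added on $A$ and leaves a subgraph of some $H\cup_WH$. So the treewidth is at most $\ell+k-1$, and the result is $D[B]$.

Finally, we shorten the chain. Replace each clause by the image of $C$ in it, which does not increase the width. Each binding now either yields a variant or lowers the number of variables by one. Omit the bindings of the first kind, renaming the others accordingly. After $d$ steps, say, we reach a variant of a subclause of $D$ with $|Var(C)|-d$ variables. Renaming these through fresh variables takes at most $2(|Var(C)|-d)$ further steps. □

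## 5 Lower Bounds

### 5.1 From chains to partitions

Let $h:G\to H$ be a homomorphism between graphs without isolated vertices. We call $h(x)$ the *colour* of $x$, and we take the vertices of $H$ to be positive integers. The clause $C(G,h)$ has a variable for each vertex of $G$ and a literal $e(x,y)$ for each ordered pair of adjacent vertices. For each vertex $x$ it also has a tail

$$q(x,x_1),\ q(x_1,x_2),\ \dots,\ q(x_{m-1},x_m),\ u(x_m),\qquad m=h(x),$$

on private variables. Its graph is $G$ with pendant paths, so the treewidth of $G$ is preserved, and so is planarity. Clearly $C(G,h)\succeq C(H,id)$.

**Definition 4.** *An* $r$-fold collapse *of $h$ is a sequence $\pi_0,\dots,\pi_n$ of partitions of $V(G)$. It starts with singletons, it ends with the colour classes, and each class of $\pi_{j+1}$ is a union of at most $r$ classes of $\pi_j$. A collapse is* simple *if each step merges at most one pair of classes.*

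**Lemma 3.** *A chain of $r$-fold steps from $C(H,id)$ to $C(G,h)$ yields an $r$-fold collapse of $h$. Each quotient $G/\pi_j$ is isomorphic to a subgraph of $\Gamma(E)$ for some clause $E$ of the chain. A chain of LOS yields a simple collapse with the same property.*

*Proof.* Let $E_i\theta_i\subseteq E_{i-1}$ witness the steps. The composite $\theta_n\cdots\theta_1$ sends each vertex $x$ of $G$ to a vertex of $H$, because $x$ occurs in an $e$-literal. The tail forces this vertex to be $h(x)$. Hence each partial composite $\theta_n\cdots\theta_{n-j+1}$ sends the vertices of $G$ to variables, and sends adjacent vertices to distinct variables of a common literal. Let $\pi_j$ be its kernel on $V(G)$. For LOS, each $\theta_i$ is a single binding by Lemma 1. □

### 5.2 The gadget

Fix $k\ge2$ and $\ell\ge1$. Put $M=k+\ell+1$, choose a parameter $L\ge M$, and let $N=2^{k+\ell}L+k+\ell$.

A *gadget* on a set of $k$ *terminals* has $N$ further vertices called *centres*. Each centre is joined to each terminal by $\ell$ paths of length two, whose middle vertices have colours $1,\dots,\ell$. A gadget has treewidth at most $k$, even with a clique added on its terminals. Indeed, use one bag for each centre together with the terminals, and one bag of size three for each path.

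Our graphs $G$ will be unions of gadgets that share only terminals. Every terminal and every centre has a colour of its own. The graph $H$ is complete bipartite, with $\{1,\dots,\ell\}$ on one side and the remaining colours on the other. Its treewidth is at most $\ell$.

Consider a partition $\pi$ that refines the colour classes. A *tuple* is a set of $\ell$ classes, one of each colour $1,\dots,\ell$. The middle vertices between a centre $c$ and a terminal $b$ determine a tuple $\tau(c,b)$. The *load* of a tuple $Z$ on a gadget is the number of its centres $c$ such that $\tau(c,b)=Z$ for some $b$. At the start of a collapse all loads are at most 1. At the end there is a single tuple, with load $N$ on every gadget.

**Lemma 4.** *Let $g$ be a gadget, and suppose that $G/\pi$ has a tree decomposition with bags of size at most $k+\ell$.*

1. *If a tuple $Z$ has load at least $M$ on $g$, then $Z$ lies in a bag. If the decomposition is rooted at such a bag, then $top(b)$ contains at least $\ell$ non-terminals for every terminal $b$ of $g$.*
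2. *If a set $X$ of at most $k+\ell$ other vertices separates two terminals of $g$, then $X$ contains a tuple with load at least $L$ on $g$.*

*Proof.* (1) Any two members of $Z$ have $M>k+\ell$ common neighbours, so $Z$ lies in a bag by (T3). Choose distinct centres $c_1,\dots,c_\ell$ among those counted by the load. Let $Y_i$ consist of $c_i$ and the classes of colour $i$ in $Z$ and in $\tau(c_i,b)$. The sets $Y_i$ are connected, pairwise disjoint and free of terminals. Each contains a vertex of the root bag and a neighbour of $b$. So each meets $top(b)$.

(2) Let $b,b'$ be the two terminals. For each centre $c\notin X$ of $g$, the set $X$ contains $\tau(c,b)$ or $\tau(c,b')$. Otherwise a walk through $c$ would join $b$ to $b'$ outside $X$. There are at least $2^{k+\ell}L$ such centres, and $X$ has at most $2^{k+\ell}$ subsets. □

### 5.3 The bounds

A collapse must pass through a moment when some load is large but none is huge. At that moment the two parts of Lemma 4 work together.

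**Theorem 4.** *For all $k,\ell,r\ge1$ there are function-free clauses $C\succeq D$, of widths at most $k$ and $\ell$, such that every chain of $r$-fold steps from $D$ to $C$ has width at least $k+\ell-1$.*

*Proof.* For $k=1$, take the clauses given by a homomorphism from an edge to $K_{\ell+1}$. Then $D$ itself has width $\ell$.

For $k\ge2$, let $G$ be a single gadget with terminal set $K$ and $L=r^\ell M$. By Lemma 3 it suffices to consider an $r$-fold collapse. Take the first partition in which some tuple $Z$ has load at least $M$. Each of its tuples arises from at most $r^\ell$ tuples of the preceding partition. Hence all its loads are smaller than $L$.

Suppose that this quotient has a decomposition with bags of size at most $k+\ell-1$. By Lemma 4(2) and (T3), $K$ lies in a bag. Root the decomposition at a bag containing $Z$. By (T4), $top(K)=top(b)$ for some $b\in K$. By Lemma 4(1), this bag has at least $k+\ell$ vertices, a contradiction. □

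When only one pair of classes is merged at a time, a second layer of terminals costs one more unit.

**Theorem 5.** *For all $k\ge4$ and $\ell\ge1$ there are function-free clauses $C\succeq D$, of widths at most $k$ and $\ell$, such that every chain of LOS from $D$ to $C$ has width at least $k+\ell$.*

*Proof.* Let $L=2M$. The terminals are a set $K$ of size $k$ and further vertices $v_1,\dots,v_m$, where $m>2^{k+\ell+1}$. Put $B_j=K\cup\{v_j\}$. For every $j$ and every $a\in K$, place a gadget on $B_j\setminus\{a\}$. The resulting graph $G$ has treewidth at most $k$ by (T1).

In a simple collapse, take the first partition in which some tuple $Z$ has load at least $M$ on two different gadgets $g,g'$. Each of its tuples arises from at most two tuples of the preceding partition, and each of those has load at least $M$ on at most one gadget. Therefore

$$\text{no tuple has load at least }L\text{ on three gadgets.}\tag{1}$$

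Suppose that this quotient has a decomposition with bags of size at most $k+\ell$.

First, $K$ lies in a bag. Any two of its vertices are terminals of at least $m$ common gadgets. A set of $k+\ell$ vertices contains at most $2^{k+\ell}$ tuples. By (1) and Lemma 4(2), it cannot separate the two vertices, so (T3) applies.

Next, every $B_j$ lies in a bag. Suppose not, and root the decomposition at a bag containing $v_j$. Then $top(K)=top(b)$ for some $b\in K$, and this bag omits $v_j$. Its intersection $X$ with its parent separates $b$ from $v_j$. Since $top(K)$ contains $k$ terminals, $X$ has at most $\ell$ non-terminals, and so it contains at most one tuple. But $b$ and $v_j$ are terminals of $k-1\ge3$ common gadgets. Lemma 4(2) now contradicts (1).

Finally, root the decomposition at a bag containing $Z$. Let $T$ be the set of all terminals of $g$ and $g'$, so that $|T|\ge k+1$. By Lemma 4(1),

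$$top(b)\text{ contains at most }k\text{ terminals for every }b\in T.\tag{2}$$

Let $g$ be placed on $B_j\setminus\{a\}$ and $g'$ on $B_{j'}\setminus\{a'\}$. By (T4) and (2), we have $top(B_j)=top(a)$ and $a\notin T$. The latter forces $a=a'$. In the same way $top(B_{j'})=top(a)$. Hence $T$ lies in a bag, and (T4) applied to $T$ contradicts (2). Lemma 3 completes the proof. □

Theorems 2 to 5 give our main result.

**Theorem 6.** *Let $k,\ell\ge1$. Consider all pairs $C\succeq D$ of function-free clauses of widths at most $k$ and $\ell$, in a language with at least two binary predicates and one unary predicate. The least width that allows a chain from $D$ to $C$ for every such pair is:*

- *$\lambda(k,\ell)$ for chains of LOS;*
- *$k+\ell-1$ for chains of $r$-fold steps, for each fixed $r\ge2^{k+1}$.*

With function symbols, the extra unit can be forced for every $k$.

**Proposition 1.** *Let $k,\ell\ge1$. Over arbitrary languages with function symbols, the corresponding least width for LOS is $k+\ell$ or $k+\ell+1$.*

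*Proof.* The upper bound is Theorem 1. For the lower bound, let $C=\{p(x_0,\dots,x_k)\}$ and $D=\{p(t_0,\dots,t_k)\}$, where $t_i=f_i(y_0,\dots,y_\ell)$ and the symbols $f_i$ are distinct. Follow the literal of $C$ through the bindings of a chain. As long as its arguments are variables, they are distinct. So the first binding that makes an argument compound changes just one argument. That argument then has $\ell+1$ distinct variables. They differ from the other $k$ arguments, because their final images differ. The literal now has $k+\ell+1$ variables. □

Theorem 6 also locates the threshold for finite axiomatization. A *rule scheme* is a pair of function-free clauses $S'\succeq S$ in which some predicate symbols are declared to be placeholders. To form an *instance*, choose for each $j$-ary placeholder $X$ a function-free clause with $j$ distinguished variables. Replace every $X(u_1,\dots,u_j)$ by a copy of that clause, with the $u_i$ in place of the distinguished variables and with the other variables fresh. The instance is a step from the clause obtained from $S$ to the one obtained from $S'$, both taken up to renaming.

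**Corollary 1.** *Let $k\ge1$, and let the language be as in Theorem 6, with finitely many constants. The following are equivalent:*

- *Some finite set of rule schemes derives every subsumption between function-free clauses of width at most $k$ by a chain of width at most $m$.*
- *$m\ge2k-1$.*

*Proof.* A substitution from $S'$ into $S$ extends to every instance by sending copies to copies. So every instance is an $r$-fold step with $r=\max\{|S'|,|Var(S')|\}$. Theorem 4 then gives $m\ge2k-1$.

Conversely, the chain of Theorem 2 uses renamings, copy steps of order $k$, and steps from $X(y,y)$ to $X(x,y)$ or from $X(c)$ to $X(x)$, where $c$ is a constant. These are instances of finitely many schemes. □

## 6 Minor-Closed Languages

Bounded treewidth is one way of restricting the shape of hypotheses, and planarity is another. Both define *proper minor-closed* classes: classes closed under deletion and contraction that omit some graph. We now determine which such classes allow chains to be confined.

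The obstruction is that two partly merged grids contain large clique minors.

**Lemma 5.** *Let $t\ge2$ and $s=t^3$. Let $\Omega$ be a square grid and $W\subseteq V(\Omega)$. Then $\Omega\cup_W\Omega$ has a $K_t$ minor in each of the following cases:*

1. *There are $t$ rows and $t$ columns whose $t^2$ crossing points all lie outside $W$ and all have a neighbour in $W$.*
2. *There are two $s\times s$ squares on the same rows, or on the same columns, one disjoint from $W$ and the other contained in $W$.*

*Proof.* (1) Take the rows in the first copy and the columns in the second. These $2t$ paths are pairwise disjoint. A neighbour in $W$ of a crossing point lies on its row or on its column, and it provides an edge between the two. So there is a $K_{t,t}$ minor, and hence a $K_t$ minor.

(2) Say that the squares $U$ and $V$ lie on the same rows, with $U\cap W=\emptyset$ and $V\subseteq W$. In each of these rows, walk from $U$ towards $V$ until the first vertex $o$ of $W$. Take both copies of the stretch between $U$ and $o$, and the first copy of the stretch from $o$ to the first column of $V$. Contract them to a single *spine* vertex. We obtain three disjoint grids, the *pages*, each with $s$ rows and at least $t$ columns. In each row, the spine vertex is adjacent to the first vertex of all three pages.

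We draw $t$ disjoint connected wires, row by row. Each page is used as a stack, filled from column $t$ towards the spine. Initially all wires are on page 1. In each row, the top wire of one stack may run through the spine to the top of another stack. All wires then continue to the next row.

To make two given wires adjacent, empty page 1, sending these two to page 3 and the others to page 2. Then return all wires to page 1. This takes $2t$ rows, so $s$ rows suffice for all pairs. The wires form a $K_t$ minor. □

Two disjoint grids could be merged in a single 2-fold step. To prevent such shortcuts, we wind a cylinder a prime number of times around another.

**Theorem 7.** *For all $r\ge1$ and $t\ge2$ there are function-free clauses $C\succeq D$ with planar graphs such that every chain of $r$-fold steps from $D$ to $C$ contains a clause whose graph has a $K_t$ minor.*

*Proof.* Let $p>r$ be prime, let $s=t^3$, and let $n=sm$ with $m$ large. Let $G$ be the cylindrical grid on $\mathbb Z_{pn}\times\{0,\dots,n-1\}$ and $H$ the one on $\mathbb Z_n\times\{0,\dots,n-1\}$. Let $h$ reduce the first coordinate modulo $n$. Both graphs are planar. By Lemma 3, it suffices to rule out an $r$-fold collapse of $h$ in which no quotient has a $K_t$ minor.

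Fix a partition $\pi$ of such a collapse. For a position $(a,y)$ with $a\in\mathbb Z$, define an equivalence relation on $\mathbb Z_p$ by

$$i\sim_{a,y}j\iff (a+in,y)\text{ and }(a+jn,y)\text{ lie in the same class of }\pi .$$

Then $i\sim_{a+n,y}j$ if and only if $i+1\sim_{a,y}j+1$.

The positions in any $n$ consecutive columns form a square grid $\Omega$, and they have distinct colours. Thus, for $i\ne j$, the quotient contains $\Omega\cup_W\Omega$, where $W=W_{ij}$ is the set of positions at which $i\sim j$.

Divide the positions in columns $0,\dots,n-1$ into $m^2$ blocks of side $s$. Call a block *uniform* if the relation is the same at all its positions.

Fewer than $m^2/4$ blocks are non-uniform. Indeed, a non-uniform block contains, for some $i\ne j$, a position outside $W_{ij}$ with a neighbour in $W_{ij}$. If there were $m^2/4$ such blocks, one pair $i,j$ would have at least $n^2/(4p^2s^2)$ such positions. By the Kővári–Sós–Turán theorem [14], a subset of the $n\times n$ grid of fixed positive density contains all crossing points of some $t$ rows and $t$ columns, once $n$ is large. This would contradict Lemma 5(1).

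Call a row of blocks *good* if more than half of its blocks are uniform. Then more than half of the rows are good. By Lemma 5(2), two uniform blocks in the same row or column of blocks carry the same relation.

Let $X$ and $Y$ be uniform blocks in one row, with $X$ to the left of $Y$. Apply Lemma 5(2) again, this time to the $n$ columns that begin with $Y$. It shows that $Y$ and the translate of $X$ by $n$ carry the same relation. So the relation on $X$ is invariant under $i\mapsto i+1$. As $p$ is prime, it is either equality or the full relation.

Any two good rows have uniform blocks in a common column. Consequently, either all uniform blocks in good rows carry equality, or all carry the full relation. Call $\pi$ *open* in the first case and *closed* in the second.

The first partition of the collapse is open and the last is closed. So some open partition is immediately followed by a closed one. Some row is good for both, and some block in that row is uniform for both. At that block, $p>r$ classes are merged in one step, a contradiction. □

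**Theorem 8.** *Let $\mathcal K$ and $\mathcal H$ be proper minor-closed classes, and let the language be as in Theorem 6. The following are equivalent:*

1. *There are a number $r$ and a proper minor-closed class $\mathcal M$ with this property. Whenever $C\succeq D$ are function-free, $\Gamma(C)\in\mathcal K$ and $\Gamma(D)\in\mathcal H$, some chain of $r$-fold steps from $D$ to $C$ has all its graphs in $\mathcal M$.*
2. *At least one of $\mathcal K$ and $\mathcal H$ has bounded treewidth.*

*Proof.* A minor-closed class of unbounded treewidth contains every planar graph [18]. So Theorem 7 shows that (1) implies (2).

For the converse, choose $t\ge2$ such that neither class contains $K_t$. Suppose that $\mathcal H$ has treewidth at most $\ell$. Then the pieces in the proof of Theorem 1 have no $K_{t+\ell+1}$ minor, and we conclude by (T1).

Suppose instead that $\mathcal K$ has treewidth at most $k$, where $k\ge1$. The graphs in the proof of Theorem 2 are subgraphs of clique-sums. Each summand either has treewidth at most $k$ or is $\Gamma(D)$ with a clique added on at most $k$ vertices. None has a $K_{t+k}$ minor, and again (T1) applies. □

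**Corollary 2.** *Let $\mathcal K$ be a proper minor-closed class, and consider the function-free clauses with graphs in $\mathcal K$, in a language as in Theorem 6. The first three statements below are equivalent. If P ≠ NP, so is the fourth.*

- *$\mathcal K$ has bounded treewidth.*
- *Every subsumption between these clauses has a chain of LOS inside one fixed proper minor-closed class.*
- *The same holds for $r$-fold steps, for some fixed $r$.*
- *Subsumption between these clauses is decidable in polynomial time.*

*Proof.* The first three are equivalent by Theorems 3 and 8. Bounded treewidth gives a polynomial algorithm [6, 13]. Otherwise $\mathcal K$ contains all planar graphs, and subsumption includes planar 3-colourability, which is NP-complete [11]. □

## 7 Programs

As in [12], a *program* is a non-empty finite set of non-empty clauses. We write $P_1\succeq P_2$ if every clause of $P_2$ is subsumed by a clause of $P_1$. A *composed LOS* applies one LOS to each clause of a program. The width of a program is the largest width of its clauses. The next result strengthens [12, Theorem 5].

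**Theorem 9.** *Let $P_1$ and $P_2$ be programs of widths at most $k$ and $\ell$, where $k,\ell\ge1$. Then $P_1\succeq P_2$ if and only if a chain of composed LOS of width at most $k+\ell+1$ takes $P_2$ to a subset of $P_1$. For function-free programs the bound can be lowered to $\lambda(k,\ell)$. It cannot be lowered further in general, even for definite programs with one clause.*

*Proof.* A chain gives $P_1\succeq P_2$ by Lemma 1. Conversely, for each $D\in P_2$ choose $C\in P_1$ with $C\succeq D$, and take the chain of Theorem 1 or Theorem 3. Its clauses are non-empty, since $C$ subsumes them. Pad the chains to equal length with the identity LOS and run them in parallel. If two of them reach the same clause at the same time, continue with only one.

For optimality, take the clauses of Theorem 4 (with $r=2$) or of Theorem 5. Negate their literals and add a common propositional head. Neither their graphs nor the proof of Lemma 3 is affected. □

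## 8 Related Work and Examples

The closest earlier results come from the calculus of relations. Inequalities between its positive terms correspond to homomorphisms between graphs of treewidth at most two with two distinguished vertices [1, 10]. Freyd and Scedrov [10] approached the non-finite axiomatizability of this calculus by decomposing such homomorphisms into bounded steps. Pous and Vignudelli [17] used a class of these homomorphisms to decide the equational theory of allegories. Doumane and Pous [9] used homomorphisms to prove that positive relation algebras with constants are not finitely based.

The idea of refuting a finite axiomatization by a homomorphism that resists decomposition belongs to this line of work. The failure at $k=m=2$ in Corollary 1 is the clausal analogue of those results. What we add is the exact threshold for every pair of widths, its validity for all $r$-fold steps, and the classification of Section 6.

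Without a bound on width, containment of conjunctive queries has a finite diagrammatic axiomatization [4]. Chen and Mengel [7] study how far a set of rewriting rules can *lower* the width of a formula, whereas we ask how far a derivation must *raise* it.

In Inductive Logic Programming, van der Laag and Nienhuys-Cheng [15] showed that locally finite and complete operators cannot in general be proper. Ten Cate and Dalmau [5] constructed complete sets of proper generalizations for c-acyclic queries. They showed that these sets may have to leave the class, and they found a subclass that is closed under the construction. Our lower bounds do not assume properness, and our chains may contain steps between equivalent clauses.

Two ingredients of our proofs are classical. The construction in Theorem 2 follows the usual evaluation of a query along a tree decomposition [6, 13]. The routing of arbitrary graphs in three pages, used in Lemma 5, is known from book embeddings [2].

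Table 1 gives some values of Theorem 6.

**Table 1.** Worst-case width of a chain between function-free clauses

| Width $k$ of the target | Width $\ell$ of the start | LOS | LOS and copy steps |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
| 2 | 2 | 3 | 3 |
| 3 | 3 | 5 | 5 |
| 4 | 1 | 5 | 4 |
| 4 | 4 | 8 | 7 |

The first line shows that LOS are complete inside the function-free clauses of width one. For no larger width is any system of $r$-fold steps complete inside the class itself. The fourth line shows that LOS may have to exceed the width of the target even when the graph of the starting clause is a tree.

In all these results, width is measured on the clauses as written. If it were measured on their reduced forms, the question would disappear. After renaming, one could carry $D$ along as a redundant part of every hypothesis and delete it in the last step.

## 9 Conclusions and Future Work

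Complete generalization by local steps is compatible with tractable hypotheses, provided that the search is given more room than its two ends. For function-free clauses of widths $k,\ell\ge1$, the room required is exactly $\lambda(k,\ell)$ for LOS and exactly $k+\ell-1$ for the best operators with bounded splitting. The chains of LOS that attain this width have length linear in the number of variables of the target. Among proper minor-closed function-free languages, confinement of this kind is possible only for those of bounded treewidth.

We have not closed the gap of one unit in Proposition 1 for clauses with function symbols. It would also be useful to have the exact values for hypertree width, which is better suited to predicates of large arity. A third question concerns the quasi-metric of [12]. Theorem 3 shows that restricting chains to width $\lambda(k,\ell)$ keeps the distance finite, but it does not say by how much the distance between two given clauses can grow.
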